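\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Gibbs Sampling for the Bayesian General Linear Model with Arbitrary Priors: An Exact Criterion for Geometric Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-block Gibbs sampler for the normal linear mixed model when each precision parameter has an arbitrary prior, proper or improper. The regression coefficients have an arbitrary proper prior, and further coefficients may have a flat one. Assuming only that the full conditionals exist, we give a necessary and sufficient condition for the posterior to be proper and the sampler geometrically ergodic. The priors need not have densities, moments or regularly varying tails. The condition involves only the priors of the precisions and the ranks of some design matrices. It holds for every design and all hyperparameters in the finite mixture model of Johnson and Jones, and it covers half-Cauchy, log-normal and other non-conjugate priors. It can fail for a countable mixture of gamma priors, and it can fail for a pair of priors that are each harmless when used with a gamma prior. A central limit theorem and consistent Monte Carlo standard errors follow when it holds.
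\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian linear mixed models are fitted with many kinds of priors, but the convergence theory of their standard Gibbs sampler has concentrated on the conjugate ones. Here we leave the priors unrestricted. Let $Y$ be a response vector of length $N$. Let $X$, $W$ and $Z_1,\dots,Z_r$, $r\ge1$, be known matrices with $N$ rows and with $p$, $q$ and $k_1,\dots,k_r$ columns. The hierarchy is
\begin{equation}\label{eq:model}
\begin{split}
Y\mid\beta,\gamma,u,\lambda&\sim \mathrm N_N\Big(X\beta+W\gamma+\sum_{j=1}^rZ_ju_j,\ \lambda_0^{-1}I_N\Big),\\
u_j\mid\beta,\gamma,\lambda&\stackrel{\rm ind}{\sim} \mathrm N_{k_j}(0,\lambda_j^{-1}I_{k_j}),\qquad j=1,\dots,r,\\
(\beta,\gamma,\lambda)&\sim G(d\beta)\,d\gamma\prod_{j=0}^r\nu_j(d\lambda_j).
\end{split}
\end{equation}
Here $G$ is any probability measure on $\R^p$, and each $\nu_j$ is any nonzero Borel measure on $(0,\infty)$. The coefficients $\gamma$ have a flat prior, so we take $W$ to have full column rank. We allow $p=0$ or $q=0$. Nothing is assumed about $X$ or $Z=[Z_1,\dots,Z_r]$.

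Write $\xi=(\beta,\gamma,u)$ and let $\pi$ be the posterior of $(\xi,\lambda)$ given $Y=y$. Posterior expectations are usually estimated by averages along the Gibbs sampler that alternates between $\xi$ and $\lambda$. Error bars for these averages rest on a central limit theorem (CLT) and a consistent estimate of its variance, and the usual way to obtain both is to prove geometric ergodicity. Our aim is to determine exactly which priors have this property.

The one-way model was treated by \citet{hg98}, \citet{jh04} and \citet{th09}. \citet{jj10} considered \eqref{eq:model} with $r=1$ and $q=0$, a finite normal mixture for $G$, and finite gamma mixtures for $\nu_0$ and $\nu_1$. Their theorem requires $X^TZ=0$, full column rank of $X$, a bound on certain conditional means, and lower bounds on the gamma shapes. For conjugate priors, \citet{rh12,rh15} removed the orthogonality and allowed several variance components, with improper and proper priors respectively. \citet{ah17} then removed the rank condition on $X$. Recently \citet{ch26a,ch26b} analysed a three-block sampler for random effects that are scale mixtures of normals. For normal random effects they relax the shape conditions of \citet{rh15}. All of these results are sufficient conditions, and all take the priors of the precisions to be of gamma form or finite gamma mixtures. This leaves out, for instance, the half-$t$ priors recommended by \citet{g06}. Sufficient conditions with other priors on scale parameters are known in related models \citep{h25,a26}, and \citet{pr08} showed how tail behaviour governs stability when the scales are known.

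Our main result, Theorem~\ref{thm:main}, is a necessary and sufficient condition for the two-block sampler in the whole class \eqref{eq:model}. It has two parts. Small variances are governed by the stochastic compactness condition of \citet{f67}, applied to each of $\nu_1,\dots,\nu_r$. Large variances are governed by the decay of products of Laplace transforms, one product for each linearly dependent set of components. We use no drift function. Instead we work with the maximal correlation between the two blocks, which can be bounded in both directions without any regularity of the priors. The result is qualitative: we do not give numerical bounds on the rate.

Section~\ref{sec:gibbs} defines the samplers and Section~\ref{sec:ge} gives the criterion. Section~\ref{sec:clt} draws the consequences for interval estimation. Section~\ref{sec:ex} uses the random intercept model to show how the criterion can fail. The longer proofs are in the appendix.

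\section{The Gibbs Samplers}\label{sec:gibbs}

Put $J=\{0,\dots,r\}$, $k_0=N$, $Z_0=I_N$ and $\alpha_j=k_j/2$. Let $\theta=(\gamma,u)\in\R^d$, where $d=q+k_1+\dots+k_r$, and define matrices $A_j$ by $A_0\theta=W\gamma+Zu$ and $A_j\theta=u_j$ for $j\ge1$. Set
\[
v_0(\xi)=\tfrac12|y-X\beta-A_0\theta|^2,\qquad v_j(\xi)=\tfrac12|u_j|^2\quad(j\ge1),
\]
and let $v_*=\min_\xi v_0(\xi)$, which is half the residual sum of squares. Finally, let
\[
\mu_j(dx)=x^{\alpha_j}\nu_j(dx),\qquad \mu=\bigotimes_{j\in J}\mu_j,\qquad \varphi_j(w)=\int e^{-wx}\mu_j(dx).
\]
The unnormalized posterior is
\[
\Pi(d\xi,d\lambda)=\exp\Big\{-\sum_{j\in J}\lambda_jv_j(\xi)\Big\}\,G(d\beta)\,d\theta\,\mu(d\lambda).
\]
Given $\xi$, the $\lambda_j$ are independent with laws $e^{-xv_j(\xi)}\mu_j(dx)/\varphi_j(v_j(\xi))$. Our standing assumption is that these laws exist:
\begin{equation}\tag{A}\label{A}
\varphi_0(v_*)<\infty,\qquad\text{and}\qquad \varphi_j(w)<\infty\ \text{ for all } w>0\text{ and }j\ge1.
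\end{equation}
If $j\ge1$ and $\varphi_j(0)=\infty$, the null set $\{u_j=0\}$ is removed from the state space. Assumption \eqref{A} holds for all proper priors when $v_*>0$, and for finite gamma mixtures whatever the data. For conjugate improper priors it is also assumed by \citet{rh12} and \citet{ah17}.

The matrix $Q_\lambda=\sum_{j\in J}\lambda_jA_j^TA_j$ is positive definite. Write $D(\lambda)=\det Q_\lambda$. Given $\lambda$, the law of $\beta$ is proportional to $\exp\{-\min_\theta\sum_j\lambda_jv_j(\beta,\theta)\}G(d\beta)$. Given $(\beta,\lambda)$, the vector $\theta$ is normal with precision $Q_\lambda$. The minimum just displayed lies between $0$ and $\lambda_0|y-X\beta|^2/2$. Hence the $\lambda$-marginal of $\Pi$ is $z(\lambda)\mu(d\lambda)$, where for each fixed $K$
\begin{equation}\label{eq:z}
z(\lambda)\asymp D(\lambda)^{-1/2}\qquad\text{on }\{\lambda_0\le K\}.
\end{equation}
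The symbol $\asymp$ means that the ratio is bounded above and below by positive constants.

We always use these exact conditionals. For mixture priors they are mixtures whose weights depend on the conditioning variable. (The formulas in the preprint of \citet{jj10} display the prior weights. They agree with ours when each mixture has one component.)

Let $\Phi_1$ be the chain that updates $\xi$ and then $\lambda$, let $\Phi_2$ use the opposite order, and let $\Phi_\xi$ and $\Phi_\lambda$ be the two marginal chains. When $\Pi$ is finite, each transition law has a positive density with respect to the invariant distribution. All four chains are then Harris ergodic \citep[Corollary 1]{t94}.

\section{Geometric Ergodicity}\label{sec:ge}

\subsection{Establishing Geometric Ergodicity}

A chain with kernel $P$ and invariant probability $\varpi$ is \emph{geometrically ergodic} if there are $t<1$ and a function $M$, finite $\varpi$-almost everywhere, with
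\begin{equation}\label{eq:ge}
\|P^n(x,\cdot)-\varpi\|_{\rm TV}\le M(x)t^n\qquad\text{for all }n.
\end{equation}
For a finite measure $\Pi$ on pairs $(\xi,\lambda)$, let $\gap(\Pi)$ be the largest $\eta\in[0,1]$ such that
\begin{equation}\label{eq:gap}
\eta\,\inf_{c\in\R}\int(f(\lambda)-c)^2\,d\Pi\le\int(f(\lambda)-g(\xi))^2\,d\Pi
\end{equation}
for all bounded measurable $f$ and $g$. The best $g$ is $\E[f\mid\xi]$, so $\gap(\Pi)=1-\rho^2$, where $\rho$ is the maximal correlation of $\xi$ and $\lambda$. In particular, we get the same number if $g$ replaces $f$ on the left of \eqref{eq:gap}.

\begin{lemma}\label{lem:gap}
Suppose $\Pi$ is finite. Each of the four chains is geometrically ergodic if and only if $\gap(\Pi)>0$. In that case $M$ can be taken finite at every state such that $\beta$ is in the support of $G$ and, for each $j$, $\nu_j((0,\lambda_j])>0$ and $\varphi_j$ is finite in a neighbourhood of $v_j(\xi)$.
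\end{lemma}

\begin{proof}
The equivalence is known. The marginal chains are reversible and have norm $\rho^2$ on centred square-integrable functions \citep{lwk94}. An irreducible reversible chain is geometrically ergodic exactly when this norm is less than one \citep{rr97,rt01}. The property is shared by all four chains \citep{rr01}. See also \citet{qj22}.

Each block update multiplies the $L^2$ distance of the current density from $1$ by at most $\rho$. For the last claim it is therefore enough that the first block drawn has a square-integrable density with respect to its marginal posterior. For $\xi$ given $\lambda$, this density is proportional to $\prod_je^{-\lambda_jv_j}/\varphi_j(v_j)\le\prod_j\mu_j((0,\lambda_j])^{-1}$. For $\lambda$ given $\xi$, it is proportional to $e^{-\sum\lambda_jv_j(\xi)}/z(\lambda)$. This is at most $C_\epsilon e^{\epsilon\sum\lambda_j}$ for every $\epsilon>0$, because every neighbourhood of $\xi$ has positive $G(d\beta)d\theta$ measure. The squared $L^2$ norm of the density equals its conditional mean given $\xi$. That is at most a multiple of $\prod_j\varphi_j(v_j(\xi)-\epsilon)$, which is finite for small $\epsilon$.
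\end{proof}

The next result takes the place of a drift condition. Dividing a Poincar\'e inequality into a local part and a tail part is a familiar device; compare \citet{bbcg08}.

\begin{proposition}\label{prop:h}
Let $(\xi,\lambda)$ have a law proportional to a finite measure $\Pi$. Suppose there are a set $B$, a probability measure $R$, a constant $c>0$ and a bounded function $h(\xi,\lambda)\ge0$ such that, almost surely,
\[
\Pr(\xi\in\cdot\mid\lambda)\ge cR(\cdot)\ \text{ if }\lambda\in B,\qquad \E[h\mid\lambda]\ge1\ \text{ if }\lambda\notin B,\qquad \E[h\mid\xi]\le\tfrac14 .
\]
Then $\gap(\Pi)>0$.
\end{proposition}

\begin{proof}
Let $f$ be bounded and let $g$ be a bounded version of $\E[f\mid\xi]$. Subtract a constant from both so that $\int g\,dR=0$. For $\lambda\in B$ we have $\E[(f-g)^2\mid\lambda]\ge cf(\lambda)^2$. Since $\E g^2\le\E f^2$, we also have
\[
\E[f^2;\lambda\notin B]\le\E[hf^2]\le2\|h\|_\infty\E(f-g)^2+2\E[hg^2]\le2\|h\|_\infty\E(f-g)^2+\tfrac12\E f^2 .
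\]
Adding the two parts gives $\E f^2\le(2/c+4\|h\|_\infty)\,\E(f-g)^2$.
\end{proof}

\subsection{Conditions on the Priors}

For $S\subseteq J$ let $V_S=\{\theta:A_j\theta=0\text{ for all }j\notin S\}$, and let $Z_S$ collect the matrices $Z_j$, $j\in S$. Treating the cases $0\in S$ and $0\notin S$ separately, one finds
\[
m(S):=\dim V_S=q+\sum_{j\in S}k_j-\rank[W,Z_S].
\]
Thus $m(S)>0$ exactly when the columns of $[W,Z_S]$ are linearly dependent. Also $m$ increases with $S$, $m(\emptyset)=0$ and $m(J)=d$. Define
\[
\Psi_S(w)=w^{m(S)/2}\prod_{j\in S}\varphi_j(w).
\]
A positive function $F$ has \emph{positive decrease} if $\limsup_{w\to\infty}F(Lw)/F(w)<1$ for some $L>1$ \citep[see][Chapter 2]{bgt87}. Every $F$ that we use is a power of $w$ times a nonincreasing function. For such $F$, iteration shows that positive decrease is equivalent to the existence of $C,\delta,w_*>0$ with
\begin{equation}\label{eq:pd}
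F(w')\le C(w'/w)^{-\delta}F(w)\qquad\text{for all }w'\ge w\ge w_* .
\end{equation}
Our two conditions are as follows.
\begin{itemize}
\item[(C1)] For each $j\in\{1,\dots,r\}$,
\[
\limsup_{x\to\infty}\ \frac{x^{k_j/2}\,\nu_j((x,\infty))}{\int_{(0,x]}t^{k_j/2}\,\nu_j(dt)}<\infty .
\]
\item[(C2)] For each $S\subseteq J$ with $m(S)>0$, the function $\Psi_S$ has positive decrease.
\end{itemize}
For a proper prior, (C1) is Feller's condition $\limsup x^2\Pr(T>x)/\E[T^2;T\le x]<\infty$ for the variable $T=\lambda_j^{k_j/4}$. It says that the sampler can leave the region where $u_j$ is nearly zero. Condition (C2) says that the sampler can return when $\theta$ is far out in $V_S$. Having one condition for each subspace is reminiscent of power counting \citep{w60}.

\begin{proposition}\label{prop:suff}
If (C1) and (C2) hold, then $\Pi$ is finite and $\gap(\Pi)>0$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:suff}. \end{proof}

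\begin{proposition}\label{prop:nec}
If $\Pi$ is finite and $\gap(\Pi)>0$, then (C1) and (C2) hold.
\end{proposition}
\begin{proof} See Appendix~\ref{app:nec}. \end{proof}

For common priors the conditions can be checked without computing a Laplace transform.

\begin{proposition}\label{prop:check}
\begin{enumerate}
\item Condition (C1) holds for the index $j$ if $\int_{(1,\infty)}x^{k_j/2}\nu_j(dx)<\infty$, or if $\nu_j((x,\infty))$ is finite and has positive decrease. It fails unless $\nu_j((x,\infty))=O(x^{-\delta})$ for some $\delta>0$.
\item Suppose that on some interval $(0,x_*]$ each $\nu_j$, $j\in J$, has a finite density $\nu_j'$ with
\begin{equation}\label{eq:dens}
\nu_j'(x/L)\le CL^{1-a_j}\nu_j'(x)\qquad(0<x\le x_*,\ L\ge1)
\end{equation}
for some $a_j\in\R$. Then (C2) holds if
\begin{equation}\label{eq:rank}
\rank[W,Z_S]-q+2\sum_{j\in S}a_j>0\qquad\text{whenever }m(S)>0 .
\end{equation}
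\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:check}. \end{proof}

Lemma~\ref{lem:gap} and Propositions~\ref{prop:suff} and~\ref{prop:nec} together give the main result.

\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} under assumption \eqref{A}. The following are equivalent.
\begin{enumerate}
\item The posterior is proper and one of $\Phi_1,\Phi_2,\Phi_\xi,\Phi_\lambda$ is geometrically ergodic.
\item The posterior is proper and all four chains are geometrically ergodic.
\item Conditions (C1) and (C2) hold.
\end{enumerate}
In particular, as long as \eqref{A} holds, geometric ergodicity does not depend on $y$, $X$ or $G$.
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item Let $G$ be a finite mixture of nonsingular normal laws and let each $\nu_j$ be a finite gamma mixture, as in \citet{jj10}. Then the samplers are geometrically ergodic from every starting point, for all data, designs and hyperparameters.
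\item Assume \eqref{A} and let $G$ be arbitrary. Suppose that for each $j$, either $\lambda_j$ has a log-normal or finite gamma mixture prior, or $\lambda_j^{-1/2}$ has a half-$t$, half-normal, exponential or proper uniform prior. Then the samplers are geometrically ergodic for every design.
\item Assume \eqref{A}, $q=0$ and $Z_j\ne0$ for all $j$. Suppose each $\log\lambda_j$ has a prior density that is nondecreasing near $-\infty$. Then the statements of Theorem~\ref{thm:main} are equivalent to (C1) alone.
\end{enumerate}
\end{corollary}

\begin{proof}
Each prior in parts 1 and 2 either has all positive moments or has $\nu_j((x,\infty))\sim cx^{-1/2}$, so (C1) holds. Each satisfies \eqref{eq:dens} with some $a_j>0$. We may take the smallest shape for a gamma mixture, half the degrees of freedom for a half-$t$ prior, and $a_j=1$ in the other cases, where $\nu_j'$ is nondecreasing near zero. Hence \eqref{eq:rank} holds. In part 1 every state meets the requirements of Lemma~\ref{lem:gap}. In part 3, \eqref{eq:dens} and \eqref{eq:rank} hold with $a_j=0$.
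\end{proof}

Since (C1) and (C2) are necessary, every earlier sufficient condition for this sampler implies them. For comparison, take $\nu_j(dx)=x^{a_j-1}e^{-b_jx}dx$ and assume \eqref{A}. Then $\varphi_j(w)\propto(b_j+w)^{-k_j/2-a_j}$. So (C1) says that $b_j>0$ or $a_j<0$ for each $j\ge1$, and (C2) is exactly \eqref{eq:rank}.

\begin{remark}
For proper priors, \eqref{A} fails only if $v_*=0$ and $\lambda_0$ has no moment of order $N/2$. One important instance can be handled by relabelling. Suppose $\rank X=N$ and $G$ is a mixture of normal laws with a common nonsingular covariance $\Sigma$. Write $\beta=\beta'+\beta''$ with $\beta''\sim\mathrm N_p(0,\Sigma)$ independent of $\beta'$. Regard the error vector as one more random effect, and premultiply the model by $(X\Sigma X^T)^{-1/2}$. The term in $\beta''$ becomes an error with known precision one, whose transform $e^{-w}$ makes (C2) automatic for every set containing it. The new model satisfies \eqref{A} and has the same chain $\Phi_\lambda$. Thus Theorem~\ref{thm:main} holds with (C1) imposed for $j=0$ as well. We do not treat the other cases in which \eqref{A} fails.
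\end{remark}

\section{Interval Estimation}\label{sec:clt}

Let $\bar g_n$ be the average of a function $g(\xi,\lambda)$ over the first $n$ states of $\Phi_1$ or $\Phi_2$. The two results below follow from Theorem~\ref{thm:main} by standard arguments.

\begin{theorem}\label{thm:clt}
Assume \eqref{A}, (C1) and (C2). If $\E_\pi g^2<\infty$, there is $\sigma_g^2\in[0,\infty)$ such that $\sqrt n(\bar g_n-\E_\pi g)$ converges in distribution to $\mathrm N(0,\sigma_g^2)$ for every initial distribution.
\end{theorem}

\begin{proof}
The Markov operator is a product of the two conditional expectations, so its norm on centred functions in $L^2(\pi)$ is $\rho<1$. Poisson's equation therefore has a solution in $L^2(\pi)$, which gives the stationary CLT \citep{gl78}. Harris ergodicity extends it to every initial distribution \citep[Proposition 17.1.6]{mt93}.
\end{proof}

To estimate $\sigma_g^2$, fix $\tau\in(1/2,1)$ and cut the run into $n_1=\lfloor n/n_2\rfloor$ batches of length $n_2=\lfloor n^\tau\rfloor$. With batch averages $\bar Y_i$, put $\hat\sigma_n^2=n_2(n_1-1)^{-1}\sum_i(\bar Y_i-\bar g_n)^2$.

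\begin{theorem}
Assume \eqref{A}, (C1) and (C2). If $\E_\pi|g|^{4+\epsilon}<\infty$ for some $\epsilon>0$, then $\hat\sigma_n^2\to\sigma_g^2$ almost surely for every initial distribution.
\end{theorem}

\begin{proof}
\citet{jhcn06} and \citet{bl07} prove this for geometrically ergodic Harris chains with a one-step minorization. Our chains avoid any given null set after one step, so only the minorization needs checking. For $\Phi_1$, if $\lambda\le\lambda^*$ coordinatewise, the law of $\xi$ given $\lambda$ is at least $z(\lambda^*)/z(\lambda)$ times its law given $\lambda^*$. For $\Phi_2$, if all $v_j(\xi)\le t$, the law of $\lambda$ given $\xi$ is at least $\prod_je^{-t\lambda_j}\mu_j(d\lambda_j)/\varphi_j(v_j(\xi))$. Both sets of states have positive probability when $\lambda^*$ and $t$ are large.
\end{proof}

When $\sigma_g^2>0$, the usual intervals based on $\hat\sigma_n/\sqrt n$ are therefore asymptotically valid.

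\section{The Random Intercept Model}\label{sec:ex}

Take $r=1$ and $q=0$, let $Z$ be the indicator matrix of $k$ nonempty groups, and suppose $v_*>0$. All priors in this section are proper, so \eqref{A} holds. The likelihood is bounded, so the posterior is proper too. We have $m(\{0\})=m(\{1\})=0$ and $m(\{0,1\})=k$. Thus (C2) asks only that $w^{k/2}\varphi_0(w)\varphi_1(w)$ have positive decrease. Since $N\ge k$, this is true whenever at least one of the two priors is a gamma law.

\begin{example}[Countable mixtures]
Let $\nu_1\propto\sum_{l\ge1}l^{-2}\,\mathrm{Gamma}(a,e^{-l})$, with any shape $a>0$ and rates $e^{-l}$. Then $\nu_1((e^l,\infty))\ge cl^{-2}$, so (C1) fails by Proposition~\ref{prop:check}. The sampler is not geometrically ergodic. Hence ``finite'' cannot be replaced by ``countable'' in Corollary~\ref{cor:main}, however large the shapes are.
\end{example}

\begin{example}[The number of groups]
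Let $\nu_0$ be a gamma law, and let $\nu_1$ put mass proportional to $x_l^{-s}$ at $x_l=e^{l^2}$, $l\ge1$, where $s>0$. If $k\le2s$, the numerator in (C1) is bounded. If $k>2s$, the ratio in (C1) has a left limit at $x_{l+1}$ of at least $l^{-1}(x_{l+1}/x_l)^{k/2-s}$, which tends to infinity. The sampler is therefore geometrically ergodic if and only if $k\le2s$. Adding one group can destroy the property.
\end{example}

\begin{example}[Interaction of two priors]
Let $\nu^\dagger$ put mass proportional to $e^{-l^3}$ at $e^{-l^2}$, $l\ge1$. Under this prior both the precision and the variance have moments of all orders, and (C1) holds. If one of $\nu_0,\nu_1$ is $\nu^\dagger$ and the other is a gamma law, the sampler is geometrically ergodic.

Now let $\nu_0=\nu_1=\nu^\dagger$. Up to a constant, $\varphi_j(w)=\sum_ic_i\exp(-we^{-i^2})$ with $c_i=e^{-i^3-\alpha_ji^2}$. For large $l$ and $w\in[l^4e^{(l-1)^2},e^{l^2}]$, the terms with $i<l$ sum to $O(e^{-l^4})$. The remaining terms sum to between $c_l/e$ and $Cc_l$. So $\varphi_0$ and $\varphi_1$ vary by bounded factors on these intervals, while the ratio of the endpoints tends to infinity. This contradicts \eqref{eq:pd} for $\Psi_{\{0,1\}}$, and the sampler is not geometrically ergodic. Even for a fixed design, then, no exact criterion can consist of separate conditions on the individual priors.
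\end{example}

\appendix
\section{Appendix}

\subsection{Preliminary Results}

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and the data. They do not depend on $\xi$, on $\lambda$, or on the scale parameters $a,b,s,w,x$, and they do not depend on $L$ until $L$ has been fixed. We use linear coordinates for $\theta$ in which
\[
\sum_{j\in J}A_j^TA_j=I_d .
\]
This only multiplies $D$ and Lebesgue measure by constants. For positive semidefinite matrices with $0\prec M\preceq M'$ and $P\succeq0$,
\begin{equation}\label{eq:det}
\frac{\det(M'+P)}{\det M'}\le\frac{\det(M+P)}{\det M},
\end{equation}
because the right side equals $\det(I_d+P^{1/2}M^{-1}P^{1/2})$.

We also use a comparison in the spirit of \citet{a96}. Suppose $\Pi'$ is finite, $\Pi\ge\Pi'$, and one marginal of $\Pi$ is at most $C$ times the same marginal of $\Pi'$. Then $\Pi$ is finite, and \eqref{eq:gap} or its symmetric version gives
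\begin{equation}\label{eq:comp}
\gap(\Pi)\ge\gap(\Pi')/C .
\end{equation}

\begin{lemma}\label{lem:trunc}
For large $K$, restricting $\nu_0$ to $(0,K]$ does not affect (C1), (C2), the finiteness of $\Pi$, or the positivity of $\gap(\Pi)$.
\end{lemma}

\begin{proof}
The law $e^{-vx}\mu_0(dx)/\varphi_0(v)$ is stochastically decreasing in $v$. By \eqref{A}, for large $K$ it gives mass at least $1/2$ to $(0,K]$ for all $v\ge v_*$. The restriction therefore changes $\varphi_0$ by a factor of at most $2$ on $[v_*,\infty)$, which does not affect \eqref{eq:pd}. Condition (C1) does not involve $\nu_0$. Let $\Pi_K\le\Pi$ be the restricted posterior. The $\xi$-marginals of $\Pi$ and $\Pi_K$ are within a factor $2$. So the two measures are finite together, and then $\gap(\Pi)\ge\gap(\Pi_K)/2$ by \eqref{eq:comp}.

For the converse, let $g$ be bounded and let $f$ be bounded on $\{\lambda_0\le K\}$. For $\lambda_0>K$ define $f(\lambda)$ as the average of $f(x,\lambda_1,\dots,\lambda_r)$ over $x\in(0,K]$ with respect to $\mu_0$. For $v\ge v_*$ and $x\le K$,
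\[
\int_{(K,\infty)}e^{-vt}\mu_0(dt)\le e^{-K(v-v_*)}\varphi_0(v_*)\le Ce^{-vx}.
\]
Jensen's inequality now gives $\int(f-g)^2d\Pi\le C\int(f-g)^2d\Pi_K$. Also $\inf_c\int(g-c)^2d\Pi_K\le\inf_c\int(g-c)^2d\Pi$. Hence $\gap(\Pi_K)\ge\gap(\Pi)/C$.
\end{proof}

In the proofs of Propositions~\ref{prop:suff} and~\ref{prop:nec} we may therefore assume that $\nu_0$ is concentrated on $(0,K]$, and we consider only $\lambda_0\le K$. Then \eqref{eq:z} always applies and $\varphi_0(0)<\infty$.

For $m(S)>0$ and $w\in(0,\infty)^S$, let $\Delta_S(w)^{-2}$ be the determinant of the quadratic form $\sum_{j\in S}w_j^{-1}|A_j\theta|^2$ on $V_S$. If all $w_j$ equal $b$, then $\Delta_S(w)=b^{m(S)/2}$.

\begin{lemma}\label{lem:vol}
Let $0<a\le\min_{j\in S}w_j$, with all $\varphi_j(a)$ finite. Let $a=t_0<\dots<t_n$ be the distinct values among $a$ and the $w_j$, and put $S_i=\{j\in S:w_j>t_{i-1}\}$. Then, with constants depending only on the design,
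\[
\Delta_S(w)\prod_{j\in S}\varphi_j(w_j)\asymp\Psi_S(a)\prod_{i=1}^n\frac{\Psi_{S_i}(t_i)}{\Psi_{S_i}(t_{i-1})}.
\]
\end{lemma}

\begin{proof}
List $S$ as $j_1,j_2,\dots$ so that $x_l=1/w_{j_l}$ is nondecreasing. Put $T_l=\{j_1,\dots,j_l\}$ and $T_0=\emptyset$. Since $x_1+\dots+x_l\asymp x_l$, on $V_S$ we have
\[
\sum_lx_l|A_{j_l}\theta|^2\asymp\sum_lx_l\sum_{i\ge l}|A_{j_i}\theta|^2\asymp\sum_lx_l|P_l\theta|^2 .
\]
Here $P_l$ projects onto the orthogonal complement in $V_S$ of $V_{T_{l-1}}$, which is the kernel of the inner sum. On the orthogonal complement of $V_{T_{l-1}}$ in $V_{T_l}$, the last form has eigenvalue $x_1+\dots+x_l$. Therefore
\[
\Delta_S(w)^2\asymp\prod_lw_{j_l}^{\,m(T_l)-m(T_{l-1})}=a^{m(S)}\prod_{i=1}^n(t_i/t_{i-1})^{m(S_i)},
\]
where the equality holds because each $S_i$ is one of the $T_l$. Now take square roots and multiply by the identities $\varphi_j(w_j)=\varphi_j(a)\prod_{i:\,j\in S_i}\varphi_j(t_i)/\varphi_j(t_{i-1})$.
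\end{proof}

For $0<a<b$ and $x>0$ write $w_{a,b}(x)=\max\{a,\min(b,1/x)\}$.

\begin{lemma}\label{lem:log}
If $b\ge4a$, $0\le v\le a$ and $\varphi_j(v)<\infty$, then, with an absolute constant $C$,
\[
\int\frac{\varphi_j(a)}{\varphi_j(w_{a,b}(x))}\,e^{-vx}\mu_j(dx)\le C\log(b/a)\,\varphi_j(v).
\]
\end{lemma}

\begin{proof}
The range $x\ge1/a$ contributes at most $\varphi_j(v)$. The range $x\le1/b$ contributes at most $e\varphi_j(a)$, because $\varphi_j(b)\ge e^{-1}\mu_j((0,1/b])$. The rest is covered by $\lceil\log_2(b/a)\rceil$ intervals $(t/2,t]$ with $t\le1/a$. On such an interval $\varphi_j(w_{a,b}(x))\ge\varphi_j(2/t)\ge e^{-2}\mu_j((0,t])$, so it contributes at most $e^2\varphi_j(a)$. Finally, $\varphi_j(a)\le\varphi_j(v)$.
\end{proof}

The next lemma is a classical consequence of Feller's condition. Put $U_j(x)=\mu_j((0,x])$, which is finite by \eqref{A}.

\begin{lemma}\label{lem:feller}
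If (C1) holds for the index $j$, there are $\delta,x_0>0$ such that $\nu_j((x,\infty))\le Cx^{-\delta}$ and $0<U_j(Lx)\le CL^{\alpha_j-\delta}U_j(x)$ for all $x\ge x_0$ and $L\ge1$.
\end{lemma}

\begin{proof}
Drop the index $j$. By Tonelli's theorem,
\[
H(x):=x^{-\alpha}U(x)+\nu((x,\infty))=\alpha\int_x^\infty t^{-\alpha-1}U(t)\,dt .
\]
By (C1), $H(x)\asymp x^{-\alpha}U(x)>0$ for $x\ge x_0$. Hence $-xH'(x)=\alpha x^{-\alpha}U(x)\ge\delta H(x)$ for almost every such $x$. So $x^\delta H(x)$ is nonincreasing there, and both claims follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:suff}}\label{app:suff}

Define the centred measure
\[
\Pi_*(d\theta,d\lambda)=\exp(-\theta^TQ_\lambda\theta)\,d\theta\,\mu(d\lambda).
\]
Since $\sum_j\lambda_jv_j(\xi)\le K|y-X\beta|^2+\theta^TQ_\lambda\theta$, the measure $\Pi$ dominates the product of $e^{-K|y-X\beta|^2}G(d\beta)$ and $\Pi_*$. The $\lambda$-marginals of $\Pi$ and of this product are comparable by \eqref{eq:z}. Adjoining an independent $\beta$ does not change the maximal correlation. By \eqref{eq:comp} it suffices to show that $\Pi_*$ is finite and $\gap(\Pi_*)>0$.

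In this subsection, conditional laws are those of $\Pi_*$. They are well defined whether or not $\Pi_*$ is finite. Given $\lambda$, the vector $\theta$ is $\mathrm N_d(0,\frac12Q_\lambda^{-1})$. Given $\theta$, the $\lambda_j$ are independent with laws proportional to $e^{-x|A_j\theta|^2}\mu_j(dx)$. Choose $\delta$, $w_*$ and $x_0$ so that Lemma~\ref{lem:feller} holds for all $j\ge1$ and \eqref{eq:pd} holds for all $\Psi_S$ with $m(S)>0$. Let $\sigma(\lambda)$ be the largest eigenvalue of $Q_\lambda^{-1}$.

\begin{lemma}[Large variances]\label{lem:large}
Let $a\ge w_*$ and $b\ge4a$. Put $\mathcal S_a=\{\theta:a/2<|\theta|^2\le a\}$ and
\[
h_{a,b}(\theta,\lambda)=\frac{\one\{b\le\sigma(\lambda)<2b\}\,\one\{\theta\in\mathcal S_a\}}{\Pr(\theta\in\mathcal S_a\mid\lambda)} .
\]
Then $h_{a,b}\le C(b/a)^{d/2}$ and
\[
\E[h_{a,b}\mid\theta]\le C(b/a)^{-\delta}\{\log(b/a)\}^{r+1}\,\one\{\theta\in\mathcal S_a\}.
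\]
\end{lemma}

\begin{proof}
Let $b\le\sigma(\lambda)<2b$ and put $\Sigma=\frac12(Q_\lambda+a^{-1}I_d)^{-1}$. The largest eigenvalue of $\Sigma$ lies in $[a/4,a/2]$. So $\mathrm N_d(0,\Sigma)$ gives $\mathcal S_a$ probability at least $c$: it is enough that the square of the leading principal coordinate lie in $(a/2,3a/4]$ and that the other squares sum to at most $a/4$. Comparing the two normal densities gives
\[
\Pr(\theta\in\mathcal S_a\mid\lambda)\ge c\,\{\det Q_\lambda/\det(Q_\lambda+a^{-1}I_d)\}^{1/2}.
\]
Put $w_j=w_{a,b}(\lambda_j)$ and $Q'=\sum_jw_j^{-1}A_j^TA_j$. Then $Q'\preceq Q_\lambda+b^{-1}I_d\preceq3Q_\lambda$ and $Q'\preceq a^{-1}I_d$. Applying \eqref{eq:det} with $M=Q'/3$, $M'=Q_\lambda$ and $P=a^{-1}I_d$, we obtain
\begin{equation}\label{eq:shell}
\Pr(\theta\in\mathcal S_a\mid\lambda)^{-1}\le Ca^{-d/2}\Delta_J(w)\le C(b/a)^{d/2}.
\end{equation}
This is the first claim.

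If $m(T)=0$, then $\sum_{j\notin T}A_j^TA_j$ is positive definite. Choose $C_1\ge2$ so that all these matrices are at least $(2/C_1)I_d$. The set $T=\{j:\lambda_j\le C_1/b\}$ must have $m(T)>0$, since otherwise $Q_\lambda\succeq(2/b)I_d$, contrary to $\sigma(\lambda)\ge b$. For $j\in T$ we have $w_j\ge b/C_1$.

Apply Lemma~\ref{lem:vol} with $S=J$. A factor with $m(S_i)=0$ is at most $1$, because the $\varphi_j$ decrease. Every other factor is at most $C(t_i/t_{i-1})^{-\delta}$ by (C2). Whenever $t_{i-1}<b/C_1$ we have $S_i\supseteq T$, so $m(S_i)>0$. Since $t_n\ge b/C_1$ and $n\le r+1$, the product of all the factors is at most $C(b/a)^{-\delta}$. With \eqref{eq:shell} this gives
\[
h_{a,b}\le C(b/a)^{-\delta}\,\one\{\theta\in\mathcal S_a\}\prod_{j\in J}\frac{\varphi_j(a)}{\varphi_j(w_{a,b}(\lambda_j))}.
\]
On $\mathcal S_a$ we have $|A_j\theta|^2\le a$ for all $j$. Conditional independence and Lemma~\ref{lem:log} give the second claim.
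\end{proof}

\begin{lemma}[Small variances]\label{lem:small}
For $j\ge1$ and $L\ge1$ there are $K_j<\infty$ and a bounded $h_j\ge0$, both depending on $L$, such that $\E[h_j\mid\lambda]\ge1$ when $\lambda_j>K_j$, and $\E[h_j\mid\theta]\le CL^{-\delta}$.
\end{lemma}

\begin{proof}
Let $K_j=L\max\{x_0,K\|Z_j\|^2\}$, where $\|\cdot\|$ is the spectral norm, and set
\[
h_j=C_2L^{-\alpha_j}e^{\lambda_j|u_j|^2}\,\one\{\lambda_j|u_j|^2\le L,\ \lambda_j>K_j\}.
\]
Given $\lambda$, the density of $u_j$ is proportional to $\exp(-u_j^TMu_j)$, where $u_j^TMu_j$ is the minimum of $\theta^TQ_\lambda\theta$ with $u_j$ held fixed. Thus $\lambda_jI_{k_j}\preceq M\preceq\lambda_jI_{k_j}+KZ_j^TZ_j$. Where the indicator equals one we have $K|Z_ju_j|^2\le1$, so the density is at least $c\lambda_j^{\alpha_j}e^{-\lambda_j|u_j|^2}$ there. The ball $\{\lambda_j|u_j|^2\le L\}$ has volume proportional to $(L/\lambda_j)^{\alpha_j}$. The first claim therefore holds with a constant $C_2$ depending only on $k_j$.

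For the second claim put $x=|u_j|^{-2}$. Then $h_j=0$ unless $Lx>K_j$, which implies $x\ge x_0$. In that case $\varphi_j(1/x)\ge e^{-1}U_j(x)$ and Lemma~\ref{lem:feller} give
\[
\E[h_j\mid\theta]\le C_2L^{-\alpha_j}\,\frac{U_j(Lx)}{\varphi_j(1/x)}\le CL^{-\delta}. \qedhere
\]
\end{proof}

We now show that $\Pi_*$ is finite. Fix $a=w_*$. The $\theta$-marginal has density $\prod_j\varphi_j(|A_j\theta|^2)$, and $\varphi_0\le\varphi_0(0)<\infty$. For $j\ge1$, Lemma~\ref{lem:feller} gives
\[
\int_{|u_j|^2\le a}\varphi_j(|u_j|^2)\,du_j\le C\int\min(x^{\alpha_j},1)\,\nu_j(dx)<\infty .
\]
Since $\gamma$ is bounded on $\{|\theta|^2\le a\}$, it follows that $\Pi_*(|\theta|^2\le a)<\infty$. On any set where $\sigma(\lambda)$ is bounded, $\Pr(|\theta|^2\le a\mid\lambda)$ is bounded below, so such a set has finite mass. For large $i$, Lemma~\ref{lem:large} gives
\[
\Pi_*(2^i\le\sigma<2^{i+1})=\int h_{a,2^i}\,d\Pi_*\le C2^{-i\delta}i^{r+1}\,\Pi_*(|\theta|^2\le a).
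\]
These bounds are summable, so $\Pi_*$ is finite.

Finally, for $L\ge4$ choose $i_0$ with $2^{i_0}\ge Lw_*$, and put
\[
h=\sum_{i\ge i_0}h_{2^i/L,\,2^i}+\sum_{j=1}^rh_j,\qquad B=\{\lambda:\sigma(\lambda)<2^{i_0},\ \lambda_j\le K_j\text{ for all }j\ge1\}.
\]
The shells $\mathcal S_{2^i/L}$ are disjoint. Hence $h$ is bounded and $\E[h\mid\theta]\le CL^{-\delta}(\log L)^{r+1}$. Fix $L$ so that this is at most $1/4$. Outside $B$ we have $\E[h\mid\lambda]\ge1$. On $B$ the eigenvalues of $Q_\lambda$ stay in a compact subset of $(0,\infty)$, so the laws $\mathrm N_d(0,\frac12Q_\lambda^{-1})$ have a common minorant. Proposition~\ref{prop:h} gives $\gap(\Pi_*)>0$. \qed

\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

We test \eqref{eq:gap} on indicators, as in the usual conductance argument \citep[see, e.g.,][]{pr08}. If $f(\lambda)$ and $g(\xi)$ are indicators and $\pi(f=1)\le1/2$, then
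\begin{equation}\label{eq:cond}
\pi(f=1)\le C\,\pi(f\ne g).
\end{equation}

\begin{lemma}
Condition (C1) holds.
\end{lemma}

\begin{proof}
Fix $j\ge1$. The posterior of $(u_j,\lambda_j)$ is its prior multiplied by a function $\ell(u_j)$, obtained by integrating out all other variables. This function is positive, and it is lower semicontinuous by Fatou's lemma. So it is bounded below on the unit ball, and
\begin{equation}\label{eq:taillow}
\pi(\lambda_j>x)\ge c\,\nu_j((x,\infty))\qquad(x\ge1).
\end{equation}
In particular the right side is finite.

The function $\ell$ is also bounded above. In the coordinates $(\gamma,u)$, let $D_{-j}$ be the minor of $Q_\lambda$ with the rows and columns of $u_j$ deleted, an empty minor being $1$. It does not involve $\lambda_j$, and Gaussian integration gives $\ell\le C\int D_{-j}^{-1/2}\prod_{i\ne j}\mu_i(d\lambda_i)$. Fischer's inequality gives $D\le CD_{-j}\det(\lambda_jI_{k_j}+KZ_j^TZ_j)$. Since $\int D^{-1/2}d\mu<\infty$ by \eqref{eq:z}, the bound on $\ell$ is finite.

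Take $f=\one\{\lambda_j>x\}$ and $g=\one\{v_j\le L/x\}$. Under the prior, given $\lambda_j$, the variable $\lambda_jv_j$ is distributed as $T\sim\mathrm{Gamma}(\alpha_j,1)$, and $\Pr(T\le t)\le Ct^{\alpha_j}$. For large $x$, \eqref{eq:cond} and \eqref{eq:taillow} therefore give
\[
\nu_j((x,\infty))\le C\Pr(T>L)\,\nu_j((x,\infty))+CL^{\alpha_j}x^{-\alpha_j}U_j(x).
\]
Fixing $L$ with $C\Pr(T>L)\le1/2$ gives (C1).
\end{proof}

We prove (C2) by induction on $|S|$. Let $m(S)>0$, and suppose that $\Psi_T$ has positive decrease for all $T\subsetneq S$ with $m(T)>0$. If $m(T)=0$, then $\Psi_T$ is nonincreasing. So there is $w_*$ with
\begin{equation}\label{eq:ind}
\Psi_T(w')\le C\Psi_T(w)\qquad(T\subsetneq S,\ w'\ge w\ge w_*).
\end{equation}
If $A_j$ vanishes on $V_S$ for some $j\in S$, then $V_{S\setminus\{j\}}=V_S$. In that case $\Psi_S=\varphi_j\Psi_{S\setminus\{j\}}$ has positive decrease. We may thus assume that no $A_j$ with $j\in S$ vanishes on $V_S$. Put
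\[
\lambda_S=\sum_{j\in S}\lambda_j,\qquad\Lambda(s)=\E_\pi e^{-s\lambda_S}.
\]

\begin{lemma}\label{lem:Lam}
The function $\Lambda$ has positive decrease.
\end{lemma}

\begin{proof}
Let $v_S=\min_{j\in S}v_j(\xi)$. We first show that
\begin{equation}\label{eq:two}
\pi(v_S\le2s\mid\lambda)\le C(s\lambda_S)^{1/2},\qquad\pi(v_S>2s\mid\lambda)\le Ce^{-s\lambda_S}.
\end{equation}
For $j\in S$ pick a unit vector $\zeta\in V_S$ with $A_j\zeta\ne0$. Condition on $\lambda$, $\beta$ and the part of $\theta$ orthogonal to $\zeta$. The coordinate of $\theta$ along $\zeta$ is then normal with precision $\zeta^TQ_\lambda\zeta\le\lambda_S$. The event $v_j\le2s$ confines it to an interval of length at most $C\sqrt s$. Summing over $j\in S$ gives the first bound. The second follows from Markov's inequality, since $\lambda_Sv_S\le\sum_j\lambda_jv_j$ and, by \eqref{eq:z},
\[
\E_\pi\Big[\exp\Big(\tfrac12\sum_j\lambda_jv_j\Big)\Bigm|\lambda\Big]=z(\lambda/2)/z(\lambda)\le C .
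\]

Take $f=\one\{\lambda_S\le1/(Ls)\}$ and $g=\one\{v_S>2s\}$ with $L\ge2$. For large $s$, \eqref{eq:cond} and \eqref{eq:two} give
\[
\pi(f=1)\le CL^{-1/2}\pi(f=1)+C\,\E_\pi[e^{-s\lambda_S};f=0].
\]
Fix $L$ so that $CL^{-1/2}\le1/2$. Then
\[
\Lambda(s)\le\pi(f=1)+\E_\pi[e^{-s\lambda_S};f=0]\le C\,\E_\pi[e^{-s\lambda_S};f=0].
\]
On $\{f=0\}$ we have $(L-1)s\lambda_S\ge1/2$, so $e^{-s\lambda_S}\le3(e^{-s\lambda_S}-e^{-Ls\lambda_S})$. Hence $\Lambda(s)\le C\{\Lambda(s)-\Lambda(Ls)\}$ for all large $s$, which is the claim.
\end{proof}

It remains to pass from $\Lambda$, which involves all the priors, to $\Psi_S$.

\begin{lemma}\label{lem:transfer}
For $a\ge w_*$ and $b\ge4a$,
\[
\Lambda(a)\le C\{\log(b/a)\}^{|S|}\ \frac{\max_{[a,b]}\Psi_S}{\Psi_S(b)}\ \Lambda(b/2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:z}, $\Lambda(s)\asymp\int e^{-s\lambda_S}D(\lambda)^{-1/2}\mu(d\lambda)$. Fix $T\subseteq S$. Let $\tilde\lambda$ be $\lambda$ with its coordinates in $T$ replaced by $1/b$, and put
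\[
F_T=\prod_{j\in T}\varphi_j(b)\int\one\{\lambda_j\le1/b\text{ for all }j\in S\setminus T\}\,D(\tilde\lambda)^{-1/2}\prod_{j\notin T}\mu_j(d\lambda_j).
\]
For every $\lambda$ we have $Q_\lambda\preceq(1+b\lambda_S)Q_{\tilde\lambda}$. Therefore
\[
e^{-b\lambda_S/2}D(\lambda)^{-1/2}\ge c\,e^{-b\lambda_S}D(\tilde\lambda)^{-1/2}.
\]
Integrating over the set where $\lambda_j\le1/b$ for all $j\in S\setminus T$ gives
\begin{equation}\label{eq:FT}
F_T\le C\Lambda(b/2).
\end{equation}

Now let $\Omega_T$ be the set of $\lambda$ for which $\{j\in S:\lambda_j>1/b\}=T$, and take $\lambda\in\Omega_T$. Put $w_j=w_{a,b}(\lambda_j)$ for $j\in S$, so that $w_j=b$ for $j\in S\setminus T$. Define
\[
P=\sum_{j\in T}(w_j^{-1}-b^{-1})A_j^TA_j,\qquad M_t=b^{-1}\sum_{j\in S}A_j^TA_j+t\sum_{j\notin S}A_j^TA_j .
\]
Then $P\succeq0$, $Q_\lambda\succeq Q_{\tilde\lambda}+P$, and $Q_{\tilde\lambda}\preceq M_t$ for large $t$. By \eqref{eq:det},
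\[
\frac{D(\lambda)}{D(\tilde\lambda)}\ge\lim_{t\to\infty}\frac{\det(M_t+P)}{\det M_t}=\frac{b^{m(S)}}{\Delta_S(w)^2}.
\]
The limit is the ratio of the determinants of the two forms on $V_S$, because $V_S$ is the kernel of the matrix multiplying $t$.

Apply Lemma~\ref{lem:vol} with $\min_jw_j$ as its base point. Every $S_i$ is then a proper subset of $S$, so \eqref{eq:ind} gives $\Delta_S(w)\prod_{j\in S}\varphi_j(w_j)\le C\max_{[a,b]}\Psi_S$. Consequently, on $\Omega_T$,
\[
e^{-a\lambda_S}D(\lambda)^{-1/2}\le C\,\frac{\max_{[a,b]}\Psi_S}{\Psi_S(b)}\,D(\tilde\lambda)^{-1/2}\prod_{j\in T}\frac{\varphi_j(b)\,e^{-a\lambda_j}}{\varphi_j(w_{a,b}(\lambda_j))}.
\]
By Lemma~\ref{lem:log} with $v=a$, the $j$th factor of the product has $\mu_j$-integral at most $C\log(b/a)\varphi_j(b)$. So the integral of the left side over $\Omega_T$ is at most
\[
C\{\log(b/a)\}^{|S|}\,\frac{\max_{[a,b]}\Psi_S}{\Psi_S(b)}\,F_T .
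\]
Use \eqref{eq:FT} and sum over $T\subseteq S$.
\end{proof}

By Lemma~\ref{lem:Lam} there is $\delta>0$ with $\Lambda(La/2)\le CL^{-\delta}\Lambda(a)$ for all $L\ge4$ and all large $a$. Lemma~\ref{lem:transfer} then gives
\[
\Psi_S(La)\le CL^{-\delta}(\log L)^{|S|}\max_{[a,La]}\Psi_S .
\]
Fix $L$ so that the coefficient is at most $1/2$. Then every large $b$ has a point $b'\in[b/L,b)$ with $\Psi_S(b')\ge2\Psi_S(b)$.

Let $w$ be large and $w'\ge w$. Start from $w'$ and repeat this step until the current point is at most $Lw$. The process stops, because $\Psi_S$ is bounded on $[w,w']$. It ends in $[w,Lw]$ after at least $\log_L(w'/w)-1$ steps. Since $\Psi_S\le L^{m(S)/2}\Psi_S(w)$ on $[w,Lw]$,
\[
\Psi_S(w')\le2L^{m(S)/2}\,(w'/w)^{-\log_L2}\,\Psi_S(w).
\]
This is \eqref{eq:pd}, and the induction is complete. \qed

\subsection{Proof of Proposition~\ref{prop:check}}\label{app:check}

If the stated moment is finite, the numerator in (C1) is bounded. If the tail has positive decrease, then for some fixed $L$ and all large $x$,
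\[
\nu_j((Lx,\infty))\le C\nu_j((x,Lx])\le Cx^{-\alpha_j}U_j(Lx),
\]
which is (C1). The last claim of part 1 is contained in Lemma~\ref{lem:feller}.

For part 2 we show that
\begin{equation}\label{eq:phi}
\varphi_j(Lw)\le CL^{-\alpha_j-a_j}\varphi_j(w)\qquad(L\ge1,\ w\ge\max(1,v_*)).
\end{equation}
Split the integral defining $\varphi_j(Lw)$ at $x_*/L$ and $x_*$. The first piece satisfies the bound by the substitution $t=Lx$ and \eqref{eq:dens}. The third is at most $e^{-(L-1)x_*}\varphi_j(w)$. The middle piece vanishes if $\nu_j((0,x_*])=0$. Otherwise $\varphi_j(w)\ge ce^{-wx_*}$. Since \eqref{eq:dens} gives $\nu_j'(x)\le Cx^{a_j-1}$ on $(0,x_*]$, the middle piece is at most
\[
CL^{-\alpha_j-a_j}\int_{x_*}^\infty t^{\alpha_j+a_j-1}e^{-wt}\,dt\le CL^{-\alpha_j-a_j}e^{-wx_*}.
\]
This proves \eqref{eq:phi}. Hence $\Psi_S(Lw)\le CL^{-\kappa/2}\Psi_S(w)$, where $\kappa$ is the left side of \eqref{eq:rank}, and (C2) follows. \qed

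\end{document}
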